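# A Short Convergence Proof for a Safeguarded Interior Point Algorithm for Mixed Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Mixed nonlinear complementarity problems couple complementarity conditions with nonlinear equations. Gutierrez, Mazorche, Herskovits and Chapiro proposed a feasible directions algorithm for them and stated a global convergence theorem, assuming a compact level set on which the Jacobian is invertible and Lipschitz. Their argument needs the iterates to stay in a region where the complementarity gap dominates the residual of the equations. We prove the theorem for all such runs from one first-order expansion, and show that one extra line search test makes it hold for every starting point in that region. The Lipschitz condition is not used, and the whole sequence converges. Some proviso is unavoidable: an example in two variables shows that the theorem is false for the published line search. When the complementarity function has convex components, we prove the theorem for the published line search with no proviso.

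**Keywords** Mixed nonlinear complementarity problems · Feasible direction algorithm · Global convergence · Armijo line search

**Mathematics Subject Classification** 90C33 · 90C51

## 1 Introduction

Mixed nonlinear complementarity problems (MNCP) describe systems in which equations and one-sided constraints act together, as in elastic–plastic torsion [1] and in situ combustion [2]. The feasible directions algorithm FDA-MNCP of Gutierrez, Mazorche, Herskovits and Chapiro [1] treats them by a perturbed Newton iteration with a backtracking line search. According to [1], it extends a method of Herskovits and Mazorche [3], and its analysis began in Mazorche's thesis [4].

The main result of [1], Theorem 3.1, asserts that a run started in a certain set $\Omega^*$ has a subsequence converging to a solution. The only proof we know is the one in [1]. It uses two propositions and four lemmas, which bound the step length from below through a chain of Lipschitz estimates. These estimates need every iterate to lie in $\Omega^*$. However, Lemma 3.4 of [1] preserves $\Omega^*$ only for sufficiently short steps, and the line search may accept longer ones.

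We show that this gap cannot be closed: the statement is false as published, once a misprint that makes it vacuous is corrected (Remark 2.1). We therefore do not prove it verbatim. Assuming only $C^1$ data, a compact level set and an invertible Jacobian on that set, we prove that the whole sequence converges to a solution in each of the following cases:

- The published algorithm visits $\Omega^*$ infinitely often. This includes every run to which the argument of [1] applies.
- The run starts anywhere in $\Omega^*$, and the line search also tests membership of $\Omega^*$.
- The published algorithm starts anywhere in the level set, and the complementarity function has convex components.

The proof is shorter because it needs no step length bound near a solution. A bound is needed only where the complementarity gap is at least some $\varepsilon>0$, and there it follows from a first-order expansion.

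The tools are classical. Compactness arguments of this type go back at least to Polak [5], and Kojima, Noma and Yoshise [6] applied his theory to interior point methods for monotone complementarity problems. Their work is the closest in method to ours; see also Wang, Monteiro and Pang [7]. Step rules that stop the gap from vanishing faster than the residual appear in Kojima, Megiddo and Mizuno [8] and in El-Bakry et al. [9]. Wächter and Biegler [10] showed that interior point methods for nonlinear programming can stall at the boundary. The algorithm, the set $\Omega^*$ and the descent identity below come from [1].

Section 2 recalls the algorithm. Section 3 contains the short proof and recovers the convergence rates of [1] for unit steps. The counterexample is in Sect. 4, the convex case in Sect. 5, and closing remarks in Sect. 6.

## 2 The Mixed Complementarity Algorithm

Let $n\ge1$, and let $F:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ and $Q:\mathbb R^n\times\mathbb R^m\to\mathbb R^m$ be of class $C^1$. We write $z=(x,y)$ and $H_i(z)=x_iF_i(z)$. Norms are Euclidean, gradients are row vectors, and vector inequalities hold componentwise.

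**Definition 2.1** A solution of MNCP is a point $z$ with $x\ge0$, $F(z)\ge0$, $H(z)=0$ and $Q(z)=0$.

Following [1], put

$$S=\begin{pmatrix}H\\ Q\end{pmatrix},\qquad \phi=\sum_{i=1}^nH_i,\qquad f=\phi+\|Q\|^2 .$$

We call $\phi$ the gap and $f$ the potential. For fixed $c>0$ and $\sigma>0$, define

$$\begin{aligned}
\Omega&=\{z:\ x\ge0,\ F(z)\ge0\},\\
\Omega_c&=\{z\in\Omega:\ f(z)\le c\},\\
\Omega^*&=\{z\in\Omega_c:\ \sigma\|Q(z)\|\le\phi(z)\}.
\end{aligned}$$

The potential is nonnegative on $\Omega$, and its zeros there are exactly the solutions.

**Remark 2.1** Equation (4) of [1] defines $\Omega_c$ with the interior of $\Omega$ in place of $\Omega$. This must be a misprint, because [1] also assumes that $\Omega_c$ is nonempty and compact and that $\nabla S$ is invertible on it. The potential would then attain its minimum over the interior of $\Omega$ at a point of $\Omega_c$. At that point $0=\nabla f=(1,\dots,1,2Q^{\mathrm T})\nabla S$, contradicting invertibility.

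### 2.1 Description of the Algorithm

The parameters are $\alpha,\eta,\nu\in\,]0,1[$, $\beta\in\,]1,2]$ and $0<\rho_0\le\alpha\min\{1,c^{1-\beta}\}$. Let $E\in\mathbb R^{n+m}$ consist of $n$ ones followed by $m$ zeros. For $z\in\Omega_c$, the search direction $d(z)$ is defined by

$$\nabla S(z)\,d(z)=-S(z)+\rho(z)E,\qquad \rho(z)=\rho_0\,\phi(z)^\beta/n. \tag{1}$$

Since $0\le\phi\le c$ on $\Omega_c$, we have $0\le n\rho\le\alpha\phi$ there. For the trial point $z_t=z+t\,d(z)$, consider the tests

$$z_t\in\Omega, \tag{2}$$

$$f(z_t)\le f(z)+t\eta\,\nabla f(z)d(z), \tag{3}$$

$$\sigma\|Q(z_t)\|\le\phi(z_t). \tag{4}$$

The *plain rule*, which is the one published in [1], requires (2) and (3). The *safeguarded rule* also requires (4), which needs no further evaluation of $F$ or $Q$.

**Initial data:** $z^0\in\Omega_c$ for the plain rule, or $z^0\in\Omega^*$ for the safeguarded rule, and $k=0$.

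**Step 1:** Solve (1) at $z=z^k$.

**Step 2:** Let $t^k$ be the largest $t\in\{1,\nu,\nu^2,\dots\}$ that the chosen rule accepts.

**Step 3:** Set $z^{k+1}=z^k+t^kd(z^k)$, increase $k$ by one, and repeat.

At a solution, (1) gives $d=0$, so $t=1$ is accepted and the sequence stays constant.

## 3 Theoretical Results

### 3.1 The Search Direction

In this subsection, $z$ is a point of $\Omega_c$ at which $\nabla S$ is invertible.

**Proposition 3.1** (Feasibility) *We have $x_i+F_i(z)>0$ for every $i$. If $H(z_t)>0$ for all $t\in\,]0,\tau]$, then $z_t\in\Omega$ for all these $t$.*

*Proof* Row $i$ of $\nabla S$ is $F_ie_i+x_i\nabla F_i$, where $e_i$ is the $i$th unit row vector. This row is nonzero, so the nonnegative numbers $x_i$ and $F_i(z)$ have a positive sum. The sum cannot vanish at $z_t$, where the product is positive, so by continuity it stays positive on $[0,\tau]$. Two numbers with positive sum and positive product are both positive. □

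**Proposition 3.2** (Descent) *We have $\nabla f(z)d(z)\le-(1-\alpha)f(z)$.*

*Proof* By (1), $\nabla f\,d=-\phi+n\rho-2\|Q\|^2$, and $n\rho\le\alpha\phi$. □

### 3.2 Global Convergence

**Assumption 3.1** The set $\Omega_c$ is compact.

**Assumption 3.2** The matrix $\nabla S(z)$ is invertible for every $z\in\Omega_c$.

Both are among the hypotheses of [1, Theorem 3.1].

**Theorem 3.1** *Let Assumptions 3.1 and 3.2 hold.*

*(i) From every $z^0\in\Omega^*$, the safeguarded rule generates an infinite sequence in $\Omega^*$, and this sequence converges to a solution of MNCP.*

*(ii) Every infinite sequence generated by the plain rule satisfies $\phi(z^k)\to0$. If $z^k\in\Omega^*$ for infinitely many $k$, then the sequence converges to a solution of MNCP.*

*Proof* By (2), (3) and Proposition 3.2, the values $f(z^k)$ do not increase and the iterates stay in $\Omega_c$. Under the safeguarded rule they stay in $\Omega^*$.

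The direction $d$ is continuous, hence bounded, on $\Omega_c$. The derivatives of $S$ and $f$ are uniformly continuous on bounded sets. Their first-order expansions along $d$ are therefore uniform in $z\in\Omega_c$. In particular, (1) gives $S(z_t)=(1-t)S(z)+t\rho(z)E+o(t)$ as $t\downarrow0$. With $g=\phi-\sigma\|Q\|$, we obtain, uniformly in $z$,

$$\begin{aligned}
H_i(z_t)&=(1-t)H_i(z)+t\rho(z)+o(t),\\
f(z_t)&=f(z)+t\,\nabla f(z)d(z)+o(t),\\
g(z_t)&=(1-t)g(z)+tn\rho(z)+o(t).
\end{aligned}\tag{5}$$

Fix $\varepsilon>0$ and consider the points $z\in\Omega_c$ with $\phi(z)\ge\varepsilon$. At these points,

$$\rho(z)\ge\rho_0\varepsilon^\beta/n,\qquad -\nabla f(z)d(z)\ge(1-\alpha)\varepsilon .$$

Hence there is one $\tau\in\,]0,1]$ such that, for all these $z$ and all $t\in\,]0,\tau]$, each remainder in (5) is smaller in absolute value than both $t\rho(z)$ and $t(1-\eta)|\nabla f(z)d(z)|$. The first line of (5) then gives $H(z_t)>0$, so (2) holds by Proposition 3.1. The second line gives (3). The third gives (4) if $z\in\Omega^*$.

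Under either rule, an iteration with $\phi(z^k)\ge\varepsilon$ thus ends with $t^k\ge\nu\tau$, and

$$f(z^k)-f(z^{k+1})\ge\nu\tau\eta(1-\alpha)\varepsilon. \tag{6}$$

In particular, Step 2 terminates whenever $\phi(z^k)>0$. A point of $\Omega^*$ with $\phi=0$ is a solution, so the safeguarded sequence is infinite.

Since $f(z^k)\ge0$, inequality (6) holds only finitely often. As $\varepsilon$ was arbitrary, $\phi(z^k)\to0$. On $\Omega^*$ we have $f\le\phi+\phi^2/\sigma^2$. If infinitely many iterates lie in $\Omega^*$, the monotone sequence $f(z^k)$ therefore tends to $0$. By compactness $\{z^k\}$ has accumulation points, and each of them is a solution. This is the conclusion stated in [1].

Convergence of the whole sequence follows by a standard argument (cf. [11]). The solutions in $\Omega_c$ form a compact set and are isolated by Assumption 3.2, so there are finitely many. The distance from $z^k$ to this finite set tends to $0$. Also $\|z^{k+1}-z^k\|\le\|d(z^k)\|\to0$, because $d$ is continuous and vanishes at solutions. The iterates thus eventually cannot pass from the vicinity of one solution to that of another, and they converge. □

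### 3.3 Asymptotic Convergence

The rates stated in [1, Theorem 3.2] hold for both rules.

**Theorem 3.2** *Let Assumptions 3.1 and 3.2 hold. Suppose that the iterates converge to a solution $z^*$ and that $t^k=1$ for all large $k$. Then the convergence is superlinear. If $\nabla F$ and $\nabla Q$ are Lipschitz on $\Omega_c$, then $\|z^{k+1}-z^*\|=O(\|z^k-z^*\|^\beta)$, which is quadratic convergence when $\beta=2$.*

*Proof* We use the usual Newton estimate, but along a curve, since $\Omega_c$ need not be convex. By the inverse function theorem, $S$ maps a neighborhood $U$ of $z^*$ diffeomorphically onto a ball centered at $0$. By Proposition 3.1, we may take $U$ so small that $x_i+F_i>0$ on $U$ for all $i$.

For large $k$, put $z=z^k$, $r=\|z-z^*\|$ and

$$\gamma(s)=(S|_U)^{-1}(sS(z)),\qquad 0\le s\le1 .$$

Then $H(\gamma(s))=sH(z)\ge0$ and $f(\gamma(s))\le f(z)$, so $\gamma(s)\in\Omega_c$. Since $S(z)=O(r)$, we have $\rho(z)=O(r^\beta)$ and, uniformly in $s$, $\gamma(s)-z=O(r)$. Integrating $\gamma'(s)=\nabla S(\gamma(s))^{-1}S(z)$ and using (1) gives

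$$z^{k+1}-z^*=\int_0^1\left[\nabla S(\gamma(s))^{-1}-\nabla S(z)^{-1}\right]S(z)\,ds+\rho(z)\nabla S(z)^{-1}E .$$

The last term is $O(r^\beta)$, and the integral is $o(r)$ by continuity. Under the Lipschitz hypothesis, $\nabla S$ and its bounded inverse are Lipschitz on $\Omega_c$, so the integral is $O(r^2)$. □

## 4 A Problem on Which the Plain Rule Fails

The condition on $\Omega^*$ in Theorem 3.1(ii) cannot be replaced by $z^0\in\Omega^*$, whatever the value of $\sigma$.

**Problem 4.1** Given $\sigma>0$, let $\lambda=\min\{1,1/(250\sigma)\}$, $n=m=1$ and

$$F(x,y)=x-1-y^2,\qquad Q(x,y)=\lambda y .$$

The only solution is $(1,0)$. Take $\alpha=1/4$, $\eta=2/5$, $\nu=4/5$ and $\beta=2$, which are values used in [1, Sect. 4], together with $c=1$ and $\rho_0=1/5$. Start at $z^0=(726/625,\,2/5)$, where $F=1/625$.

All hypotheses of [1, Theorem 3.1] hold. Indeed, $\Omega=\{x\ge1+y^2\}$, and the closed set $\Omega_c$ is bounded because $0\le F\le1$ and $|y|\le1/\lambda$ on it. Its interior contains $z^0$ and consists of points with $x>0$ and $F>0$. The gradients of $F$ and $Q$ are Lipschitz, and $\det\nabla S=\lambda(x+F)>0$ on $\Omega$. Finally, $\sigma|Q(z^0)|\le1/625<\phi(z^0)$, so $z^0\in\Omega^*$.

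**Proposition 4.1** *On Problem 4.1, the plain rule generates an infinite sequence with $F(z^k)>0$ and $y^k\ge3/10$ for all $k$. Hence no subsequence converges to a solution.*

*Proof* Consider one iteration from a point $z$ with

$$0<F\le1/625,\qquad 3/10\le y\le2/5. \tag{7}$$

By (1), the direction has the form $d=(a,-y)$. Put $b=\nabla F\,d=a+2y^2$. The first row of (1) reads $Fa+xb=-xF+\rho$, that is,

$$(x+F)\,b=F\,(2y^2-x)+\rho. \tag{8}$$

Since $x\ge1$, $2y^2<3/4$ and $0\le\rho\le xF/4$, it follows that $-F\le b\le0$. Hence also $-1\le a\le0$. Along the direction,

$$F(z_t)=F+tb-t^2y^2. \tag{9}$$

This polynomial decreases for $t\ge0$. Its positive root $T$ satisfies $Ty\le\sqrt F$, so $T\le2/15$. A step $t>0$ passes (2) exactly when $t\le T$.

For such $t$ we have $x+ta\ge1$, and so $\phi(z_t)\le(x+ta)(F+tb)$. Since $ab\le F\le\phi$, this yields

$$f(z_t)\le f+t\,\nabla f\,d+t^2(ab+\lambda^2y^2)\le f+t\,\nabla f\,d+t^2f .$$

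Now $t\le2/15<(1-\eta)(1-\alpha)$, so (3) holds by Proposition 3.2. The accepted step therefore satisfies $\nu T<t\le T$. Using $b\le0$, we get

$$F(z_t)\le F+\nu^2(Tb-T^2y^2)=(3/5)^2F,\qquad y-\sqrt F\le(1-t)y\le y. \tag{10}$$

A parity argument excludes $F(z_t)=0$. Call a fraction with odd denominator *even* or *odd* according to its numerator. Suppose that $y$ is even and $F$ is odd, as they are at $z^0$. Then $x+F=1+y^2+2F$ is odd and $\rho=(xF)^2/5$ has odd denominator. By (8), so does $b$. The accepted step $t=(4/5)^j$ has $j\ge1$, so it is even. Hence $(1-t)y$ is again even, and by (9), $F(z_t)$ is again odd and thus nonzero.

By induction, using (10), every iterate satisfies (7), with

$$0<\sqrt{F(z^k)}\le\frac1{25}\left(\frac35\right)^k,\qquad y^k\ge\frac25-\frac1{25}\sum_{j\ge0}\left(\frac35\right)^j=\frac3{10}.\qquad\square$$

## 5 Problems with Convex Components

The function $F$ in Problem 4.1 is concave. With convex components, the theorem of [1] holds for the published algorithm and $\Omega^*$ plays no role.

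**Theorem 5.1** *Let Assumptions 3.1 and 3.2 hold, and let every $F_i$ be convex. From every $z^0\in\Omega_c$, the plain rule generates an infinite sequence that converges to a solution of MNCP.*

*Proof* Fix $i\le n$ and put $a=d_i$ and $b=\nabla F_i\,d$. Row $i$ of (1) reads $F_ia+x_ib=-x_iF_i+\rho$. It can be rewritten in the two forms

$$(x_i+F_i)\,a=x_i(a-b-F_i)+\rho,\qquad (x_i+F_i)\,b=F_i(b-a-x_i)+\rho .$$

On the compact set $\Omega_c$, all these quantities are bounded, $\rho\ge0$, and $x_i+F_i$ has a positive minimum by Proposition 3.1. So there is $C\ge1$, independent of $z$ and $i$, with $a\ge-Cx_i$ and $b\ge-CF_i$. For $0<t\le1/C$ we obtain $x_i+ta\ge0$ and, by convexity, $F_i(z_t)\ge F_i(z)+tb\ge0$. Thus (2) holds for these $t$ throughout $\Omega_c$.

Fix $\varepsilon>0$. By Proposition 3.2 and the second line of (5), there is $\tau\in\,]0,1/C]$ such that (3) holds whenever $z\in\Omega_c$, $f(z)\ge\varepsilon$ and $0<t\le\tau$. Hence Step 2 terminates at every nonsolution, and (6) holds whenever $f(z^k)\ge\varepsilon$. It follows that $f(z^k)\to0$, so every accumulation point is a solution. The last paragraph of the proof of Theorem 3.1 gives convergence of the whole sequence. □

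In [1, Eq. (1)], the complementarity problem for a map $h$ on a box $l\le y\le u$ is written with $x=(w,v)$, $F=(y-l,\,u-y)$ and $Q=h(y)+v-w$. For finite bounds, this $F$ is affine. Theorem 5.1 therefore applies to such problems, including the discretized torsion problem of [1], whenever Assumptions 3.1 and 3.2 hold.

## 6 Conclusions

On a compact level set with invertible Jacobian, the expansion (5) shows that the gap tends to zero along every infinite run of FDA-MNCP. Membership of $\Omega^*$ then forces the residual of the equations to zero as well. No Lipschitz constant or explicit step length bound is needed.

The published line search does not preserve $\Omega^*$ and can stall away from the solution. Under the same two assumptions, adding test (4) restores convergence from every point of $\Omega^*$, and the test is unnecessary when the components of $F$ are convex.
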